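# Learning Recursive Inversion Models of Rankings in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a distribution over rankings is a basic task in preference learning and social choice. Recursive inversion models generalize the Mallows model by placing the $n$ items at the leaves of a hidden tree and merging partial rankings along it. Existing methods search for this tree heuristically, or recover it only under strong dependence assumptions. We prove that every recursive inversion model can be properly learned to total variation distance $\varepsilon$ in polynomial time, with no condition on the tree or the parameters. We then determine the number of samples that efficient learning requires. Without a time limit, $\tilde\Theta(n/\varepsilon^2)$ samples are necessary and sufficient. In polynomial time, $\tilde O(n^{3/2}/\varepsilon^2)+n^{O(1)}$ samples suffice for an improper learner, and the exponent $3/2$ cannot be lowered under the planted clique conjecture.

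## 1 Introduction

Ranked data arise in elections, consumer surveys and recommendation systems. Since $n$ items have $n!$ rankings, any tractable model of such data must be structured. The classical choices are the Mallows model [1] and the generalized Mallows model [2], which penalize inversions relative to a central ranking.

Preferences are often hierarchical. A voter may hold firm views on the candidates within each party and be nearly indifferent between the parties. Huang and Guestrin [3] captured this by *riffled independence*: two groups of items are ranked independently, and the two rankings are then interleaved. Meek and Meilă [4] introduced a compact parametric version, the *recursive inversion model* (RIM). It has a binary tree and one parameter per internal node, and it contains both classical models.

When the tree is known, the parameters are easy to estimate. The difficulty is to find the tree. Nodes with similar or small parameters cannot be identified from the data, and a learner that commits to a wrong split must still fit everything below it. To our knowledge, it has remained open since the model was introduced whether RIMs can be learned in polynomial time. For tree-structured graphical models, the Chow–Liu algorithm is both efficient and nearly sample-optimal [6, 7], so one may further ask whether the same is possible for rankings.

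We answer both questions. RIMs are properly learnable in polynomial time. However, under the planted clique conjecture, efficiency costs a factor of $n^{1/2\pm o(1)}$ in the coefficient of $1/\varepsilon^2$. Table 1 lists the results. All proofs are in the appendices.

**Table 1.** Samples for learning an arbitrary RIM to total variation distance $\varepsilon$.

| Learner | Samples | Reference |
|---|---|---|
| Efficient and proper | $O(n^4\log n/\varepsilon^2)$ | Theorem 3.2 |
| Efficient | $\tilde O(n^{3/2}/\varepsilon^2)+n^{O(1)}$ | Theorem 3.4 |
| Unrestricted | $\tilde\Theta(n/\varepsilon^2)$ | Theorem 3.5 |
| Efficient, assuming planted clique | $n^{3/2-\gamma}/\varepsilon^2+n^{O(1)}$ is impossible | Theorem 3.6 |

## 2 Preliminaries and Problem Formulation

A ranking $\sigma$ is an ordering of $V=\{1,\dots,n\}$, where $n\ge2$. Let $s_{ij}(\sigma)=1$ if $i$ precedes $j$, and $s_{ij}(\sigma)=-1$ if $j$ precedes $i$.

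Let $T$ be a rooted binary tree with leaf set $V$. A *cluster* is the set of leaves below a node. The children of an internal node $u$ have clusters $L_u$ and $R_u$. A square matrix is a *tree matrix* on $T$ if, for each $u$, it is constant on $L_u\times R_u$ and constant on $R_u\times L_u$. Three properties follow directly.

- Principal submatrices of a tree matrix are tree matrices on the restricted tree.
- Applying a function to every entry gives a tree matrix on the same tree.
- If $C$ is a cluster and $k\notin C$, the entries $(i,k)$ and $(k,i)$ do not depend on $i\in C$.

**Definition 2.1.** The RIM of a real antisymmetric tree matrix $\Theta$ is
$$P_\Theta(\sigma)\propto\exp\Big(\tfrac12\sum_{i<j}\Theta_{ij}s_{ij}(\sigma)\Big).$$

Order the children so that the value $\theta_u$ on $L_u\times R_u$ is nonnegative, and put $q_u=e^{-\theta_u}$. Then $P_\Theta(\sigma)\propto\prod_u q_u^{\mathrm{inv}_u(\sigma)}$, where $\mathrm{inv}_u$ counts the pairs in which an item of $R_u$ precedes an item of $L_u$. This is the form used in [4]. Rankings correspond bijectively to choices of one interleaving per node, so these interleavings are independent. In particular, the ranking induced on a cluster $C$ has law $P_{\Theta|C}$.

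We use the Hellinger distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It satisfies $d_{TV}\le h$, and $h^2$ is subadditive over product measures. For every event $E$,
$$\big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le h(P,Q).\tag{1}$$

A *learner* receives $\varepsilon$ and independent samples from an unknown RIM $P$. It outputs a program that evaluates a distribution $\hat P$, and $d_{TV}(P,\hat P)\le\varepsilon$ must hold with probability at least $2/3$. It is *proper* if $\hat P$ is a RIM. It is *efficient* if both the learner and the program run in time polynomial in $n$ and $1/\varepsilon$. As usual, we treat real arithmetic and draws of uniform and Gaussian variables as exact.

## 3 Learning Algorithms and Their Limits

Our approach has three steps: 1) projecting the rankings onto a weighted graph of adjacent pairs; 2) fitting a tree to this graph by recursive directed cuts; 3) extracting the identifiable part of the tree and estimating the rest again. The first two steps already give a proper learner.

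**Projection onto adjacent pairs.** Let $a_{ij}$ be the probability under $P=P_\Theta$ that $i$ immediately precedes $j$, and let $w_{ij}=a_{ij}+a_{ji}$. Swapping the two items shows that $a_{ij}=e^{\Theta_{ij}}a_{ji}$. Define the *angles*
$$\varphi_{ij}=\arctan(e^{\Theta_{ij}/2})-\pi/4\in(-\pi/4,\pi/4).$$
This change of variables is odd and increasing, and
$$\big(\sqrt{a_{ji}},\sqrt{a_{ij}}\big)=\sqrt{w_{ij}}\,\big(\cos(\tfrac\pi4+\varphi_{ij}),\ \sin(\tfrac\pi4+\varphi_{ij})\big).\tag{2}$$
The angle of a rarely adjacent pair cannot be estimated from adjacency counts. The first result shows that such angles matter little.

**Theorem 3.1.** Let $P$ and $Q$ be RIMs, possibly on different trees, with angles $\varphi$ and $\varphi'$. If $w$ denotes the adjacency weights of $P$, then
$$h^2(P,Q)\le n^2\sum_{i<j}w_{ij}\sin^2(\varphi_{ij}-\varphi'_{ij}).$$

**Fitting a tree.** It therefore suffices to find any tree matrix that agrees with the data pair by pair.

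> **Algorithm 1: Fitting a tree matrix to lists**
>
> **Input:** A set $C$, a finite set $\mathcal G=-\mathcal G$ of reals, and lists $\mathcal A_{ij}=-\mathcal A_{ji}\subseteq\mathcal G$.
>
> Step 1: If $|C|=1$, stop.
>
> Step 2: For each $x\in\mathcal G$, form the digraph on $C$ with an arc $i\to j$ whenever $x\notin\mathcal A_{ij}$.
>
> Step 3: Choose an $x$ whose digraph is not strongly connected, and a strong component $L$ with no outgoing arc. Abort if there is no such $x$.
>
> Step 4: Write $x$ on $L\times(C\setminus L)$ and $-x$ on the transposed block. Recurse on $L$ and on $C\setminus L$.

Given $m$ samples and $\delta\in(0,1)$, let $\hat a_{ij}$ be the empirical frequencies and put $\eta=\sqrt{\log(2n^2/\delta)/m}$. Take $\mathcal G=\eta\mathbb Z\cap(-\pi/4,\pi/4)$ and
$$\mathcal A_{ij}=\Big\{x\in\mathcal G:\ \big|\sqrt{\hat a_{ij}}\cos(\tfrac\pi4+x)-\sqrt{\hat a_{ji}}\sin(\tfrac\pi4+x)\big|\le3\eta\Big\}.\tag{3}$$

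**Theorem 3.2.** With probability at least $1-\delta$, Algorithm 1 applied to (3) returns the angle matrix $\varphi'$ of a RIM $Q$ such that
$$\sqrt{w_{ij}}\,|\sin(\varphi_{ij}-\varphi'_{ij})|\le5\eta\quad\text{for all }i\ne j,\tag{4}$$
and $h^2(P,Q)\le13n^4\eta^2$. Hence RIMs are efficiently and properly learnable from $\lceil13n^4\varepsilon^{-2}\log(2n^2/\delta)\rceil$ samples.

**Recovering the order.** To improve the rate we need the signs of $\Theta$, which cannot be read from pairwise majorities.

*Example 3.1.* Let the root join two groups $x_1,\dots,x_k$ and $y_1,\dots,y_k$ with parameter $n^{-3}$. Let all other parameters be so large that each group essentially always appears in its listed order. The most likely ranking places $x_k$ immediately before $y_1$. Yet the interleaving is almost uniform. With overwhelming probability, $y_1$ precedes $x_k$ and the two are not adjacent.

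The tree structure nevertheless forces the signs of the unobserved pairs.

**Theorem 3.3.** Let $\Theta$ and $\Theta'$ be antisymmetric tree matrices whose sign patterns, with values in $\{-1,0,1\}$, differ. With probability at least $n^{-14}$, a ranking drawn from $P_\Theta$ has an adjacent pair $i,j$ with $\Theta_{ij}\ne\Theta'_{ij}$.

We use this theorem to divide the unknown tree into two kinds of connected regions. In the first kind the order of the subtrees is known, and the likelihood can be maximized by dynamic programming. In the second kind all parameters are tiny, and the task reduces to matrix denoising.

**Theorem 3.4.** There are an absolute constant $C_0$ and an algorithm, running in time polynomial in $n$ and $m$, with the following property. Given $2m$ samples from a RIM $P$, where $m\ge C_0n^{100}$, it returns a distribution $\hat P$ that can be evaluated and sampled efficiently and that satisfies
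$$h^2(P,\hat P)=O\Big(\frac{n^{3/2}\log^4 n\,\log m}{m}\Big)$$
with probability $1-O(n/m)$. Hence $O\big(n^{3/2}\varepsilon^{-2}\log^5(n/\varepsilon)+n^{100}\big)$ samples suffice for efficient learning.

**Optimality.** Without a restriction on time, standard arguments give a linear rate.

**Theorem 3.5.** RIMs are properly learnable, by exhaustive search, from $O(n\varepsilon^{-2}\log(n/\varepsilon))$ samples. For $\varepsilon$ below an absolute constant, every learner needs $\Omega(n/\varepsilon^2)$ samples.

The *planted clique conjecture* (see [16, 17]) compares the random graph $G(N,1/2)$ with the same graph after a clique is planted on $k$ random vertices. It states that if $k\le N^{1/2-\gamma}$ for a fixed $\gamma>0$, then every randomized polynomial-time test accepts the two with probabilities that differ by $o(1)$.

**Theorem 3.6.** Assume the planted clique conjecture. For all constants $\gamma,c>0$, there is no efficient learner for RIMs, proper or improper, that uses at most $n^{3/2-\gamma}/\varepsilon^2+n^c$ samples.

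*Remark 3.1.* Theorem 3.6 allows any additive polynomial in $n$, so it matches Theorem 3.4. The term $n^{100}$ is not optimized. We do not determine the best efficient rate for constant $\varepsilon$. For efficient proper learners, our results place the exponent between $3/2$ and $4$.

## 4 Related Work and Discussion

The closest work is that of Meek and Meilă [4]. They estimate the parameters for a fixed tree and find the best tree for a fixed leaf order by dynamic programming, which we reuse. Their search over leaf orders is a stochastic local search without a polynomial-time guarantee. Huang and Guestrin [3] allow general interleavings, but their recovery guarantee assumes a lower bound on the dependence within every triple of each group. Busa-Fekete et al. [5] obtain near-optimal sample bounds for Mallows block models, a subclass with a fixed tree shape. Their recovery of the central ranking needs parameters bounded away from the uniform case.

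Koehler, Heckett and Risteski [8] showed how functional inequalities control estimators that are based on local probability ratios. Theorem 3.1 follows this principle. The relevant Markov chain is the adjacent transposition chain, which Bhakta et al. [9] analyzed for tree-structured biases under a monotonicity condition. Our bound on its spectral gap uses the method of angles between subspaces (see Kassabov [10]), which Greaves and Zhu [11] applied to biased transpositions. We claim no novelty for that argument and include it for completeness. Algorithm 1 is a directed version of the recursions of Aho et al. [12] and of Golumbic, Kaplan and Shamir [13]. The denoising step uses singular value thresholding, as in [14].

In the hardness proof, the passage from graph edges to Gaussian variables follows [16, 17]. Hiding one clique among additional planted cliques is an idea that appears in [18]. Related computational barriers are known for pairwise comparison matrices [19] and for graphons [20]. The additional step needed here is to convert a Gaussian matrix into independent full rankings while losing only logarithmic factors.

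## 5 Applications

**Generalized Mallows models.** These are the RIMs in which every split separates one item from the rest, with a nonnegative value in that item's row. The class is closed under principal submatrices and under rounding toward zero. Restrict Step 3 of Algorithm 1 to $|L|=1$ and $x\ge0$. The proof of Theorem 3.2 then gives an efficient learner that outputs a generalized Mallows model, with no assumption on the dispersions.

**Finding the most likely ranking.** Suppose that $\theta_u\ge\theta_0>0$ for every node. The unique mode is then the ranking with $s_{ij}=\operatorname{sgn}\Theta_{ij}$. In Theorem 3.4, suppose also that $m/\log m$ is at least a large constant times $n^{18}/\theta_0^2$. By (5) below, no node is then declared weak. With probability $1-O(n/m)$, the algorithm recovers the mode exactly, even in Example 3.1, and outputs a RIM with $h^2=O(n\log m/m)$.

## Appendix A. Auxiliary Results

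**Proposition A.1.** Let $\mathcal Q$ be a finite class of distributions that contains some $Q_0$ with $P\le e^{1/m}Q_0$ pointwise. With probability at least $1-\delta$, the maximum likelihood estimate $\hat Q\in\mathcal Q$ from $m$ samples of $P$ satisfies $h^2(P,\hat Q)\le(1+2\log(|\mathcal Q|/\delta))/m$.

*Proof.* Comparison with $Q_0$ gives $\prod_t\sqrt{\hat Q(\sigma_t)/P(\sigma_t)}\ge e^{-1/2}$. For a fixed $Q$, Markov's inequality bounds the probability of this inequality by $e^{1/2}(1-h^2(P,Q)/2)^m$. Take a union bound over $\mathcal Q$. ∎

**Proposition A.2.** Let $M=mn^4$. Rounding each $q_u$ of a RIM $P$ up to a multiple of $1/M$ gives a RIM $Q_0$ with $P\le e^{1/m}Q_0$. The same bound holds for the joint law of the interleavings at any subset of nodes.

*Proof.* At one node, let $Z(q)=\sum_\omega q^{\mathrm{inv}(\omega)}$, summed over interleavings. Every interleaving with an inversion loses exactly one under some adjacent swap, and this map is at most $n$-to-one. Since $\mathrm{inv}\le n^2$, we get $Z'(q)\le n^3Z(q)$. Increasing $q$ by at most $1/M$ therefore reduces each probability by a factor of at most $e^{n^3/M}$. There are fewer than $n$ nodes. ∎

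Write $\|\cdot\|_*$ for the nuclear norm.

**Proposition A.3.** Let $H,H'$ be real $r\times r$ tree matrices, possibly on different trees, with $r\le n$. Let $n_1,\dots,n_r\in[1,n]$ and $\Delta_{ab}=\sqrt{n_an_b}\,(H_{ab}-H'_{ab})$. If $\max|\Delta_{ab}|\le\zeta$, then $\|\Delta\|_*=O(\zeta r\log^4n)$.

*Proof.* For a complex matrix $B$, let $\gamma_2(B)$ be the least value of $\max_a\|x_a\|\max_b\|y_b\|$ over representations $B_{ab}=\langle x_a,y_b\rangle$. We use its standard properties [15]. It is a norm, it is submultiplicative under entrywise products, and it does not increase on passing to submatrices. For blocks on disjoint rows and disjoint columns, it is the maximum over the blocks. Finally, $\|B\|_*\le r\gamma_2(B)$.

First, a tree matrix with entries of modulus at most one has $\gamma_2\le g:=1+\log_{3/2}r$. This is clear for $r=1$. Otherwise choose a cluster $C$ with $r/3\le|C|\le2r/3$. On $C\times C^c$ the entries depend only on the column, and on $C^c\times C$ only on the row. These two blocks together have $\gamma_2\le1$. The two diagonal blocks are tree matrices of order at most $2r/3$, so induction applies.

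Next, the Fourier series of the triangle wave gives, for $|x|\le z$,
$$x=\frac{8z}{\pi^2}\sum_{k\ge1\text{ odd}}\frac{(-1)^{(k-1)/2}}{k^2}\sin\frac{\pi kx}{2z}.$$
Thus $x=\sum_kc_ke^{\mathrm i\omega_kx}$ with $\sum|c_k|=z$. Consider the submatrix with $n_a\in[2^s,2^{s+1})$ and $n_b\in[2^t,2^{t+1})$. There $|H_{ab}-H'_{ab}|\le z:=\zeta2^{-(s+t)/2}$, so
$$H_{ab}-H'_{ab}=\sum_kc_k\,e^{\mathrm i\omega_kH_{ab}}\,e^{-\mathrm i\omega_kH'_{ab}}.$$
Each exponential factor is a submatrix of a tree matrix with entries of modulus one. Hence this submatrix of $H-H'$ has $\gamma_2\le zg^2$, and the same submatrix of $\Delta$ has $\gamma_2\le2\zeta g^2$. Sum over the $O(\log^2n)$ pairs $(s,t)$. ∎

## Appendix B. Proof of Theorem 3.1

Let $Q=P_{\Theta'}$ and $p_{ij}=1/(1+e^{-\Theta'_{ij}})$. For $1\le r<n$, let $E_r$ be the conditional expectation in $L^2(Q)$ given everything except the order of the two items in positions $r$ and $r+1$. Put $F_r=I-E_r$ and $\mathcal L=\sum_rF_r$. We first show that
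$$\operatorname{Var}_Q(f)\le\frac{n^2}2\sum_r\|F_rf\|^2\quad\text{for all }f.$$

If $|r-s|\ge2$, the orders of the two pairs are conditionally independent. The projections $F_r$ and $F_s$ then commute, and $\langle F_rf,F_sf\rangle\ge0$.

For $s=r+1$, fix the items outside positions $r,r+1,r+2$. The six remaining orders form a hexagon whose edges alternate between the two swaps. Identify $f$ with the Euclidean vector $f\sqrt Q$. Suppose that an edge joins $\sigma$, in which $i$ immediately precedes $j$, to $\sigma'$, in which they are swapped. Associate with it the unit vector $\pm(\sqrt{p_{ji}}\,e_\sigma-\sqrt{p_{ij}}\,e_{\sigma'})$, signed to be positive on the even order. On this hexagon, the three vectors of each type form orthonormal bases of the ranges of $F_r$ and $F_{r+1}$.

Let $N$ be the $3\times3$ matrix of inner products between the two bases. Each order $(i,j,k)$ contributes one entry $\sqrt{p_{ji}p_{kj}}$, and the other three entries are zero. Put
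$$c=p_{ij}p_{jk}p_{ki}+p_{ji}p_{kj}p_{ik}.$$
This is the probability of a directed cycle when the three pairs are oriented independently according to $p$. Three facts determine the singular values of $N$.

- $\|N\|_F^2$ is the expected number of directed Hamiltonian paths, which is $(1-c)+3c=1+2c$.
- The two nonzero terms of $\det N$ come from the even orders and from the odd orders. The corresponding matchings differ by a 3-cycle, so $|\det N|=c$.
- Both ranges lie in the five-dimensional orthogonal complement of $\sqrt Q$. They therefore share a unit vector $z$, which gives a singular value $1$.

The other two singular values thus both equal $\sqrt c$. In a tree matrix, the three items can be named so that $p_{ik}=p_{jk}=:p$. Hence $c=p(1-p)\le1/4$.

The vectors $F_rf$ and $F_{r+1}f$ have the same component along $z$, and the cosine between their remaining parts has modulus at most $1/2$. Summing over hexagons and applying Cauchy–Schwarz gives $\langle F_rf,F_{r+1}f\rangle\ge-\frac12d_rd_{r+1}$, where $d_r=\|F_rf\|$. The largest adjacency eigenvalue of a path on $n-1$ vertices is $2\cos(\pi/n)$, so
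$$\|\mathcal Lf\|^2\ge\sum_rd_r^2-\sum_rd_rd_{r+1}\ge\big(1-\cos\tfrac\pi n\big)\sum_rd_r^2\ge\frac2{n^2}\langle f,\mathcal Lf\rangle.$$
Every nonzero eigenvalue of $\mathcal L$ is therefore at least $2/n^2$. Its kernel consists of the constants, which proves the variance bound.

Now take $f=\sqrt{P/Q}$ and $\rho=\mathbb E_Qf\in[0,1]$. Then
$$h^2(P,Q)=2(1-\rho)\le2(1-\rho^2)=2\operatorname{Var}_Q(f).$$
An edge $\{\sigma,\sigma'\}$ as above contributes
$$\big(\sqrt{p_{ji}P(\sigma)}-\sqrt{p_{ij}P(\sigma')}\big)^2=\big(P(\sigma)+P(\sigma')\big)\sin^2(\varphi_{ij}-\varphi'_{ij})$$
to $\sum_r\|F_rf\|^2$. Summing over all edges proves the theorem. ∎

## Appendix C. Proof of Theorem 3.2

Suppose that some antisymmetric tree matrix has all its off-diagonal entries in the lists. Restrict it to any set $C$ with $|C|\ge2$. The top split $(L,C\setminus L)$ of the restriction has a value $x$ whose digraph has no arc leaving $L$. Hence Algorithm 1 never aborts, whichever splits it chose earlier. By construction, its output is an antisymmetric tree matrix that respects the lists.

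The Chernoff bound, together with $\mathrm{KL}(x\|a)\ge(\sqrt x-\sqrt a)^2$ for Bernoulli laws, gives
$$\Pr\big[|\sqrt{\hat a_{ij}}-\sqrt{a_{ij}}|>\eta\big]\le2e^{-m\eta^2}.$$
With probability at least $1-\delta$, none of these events occurs. By (2), the absolute value in (3) then differs from $\sqrt{w_{ij}}\,|\sin(\varphi_{ij}-x)|$ by at most $\sqrt2\,\eta$.

The lists (3) satisfy $\mathcal A_{ji}=-\mathcal A_{ij}$. Rounding $\varphi$ toward zero onto $\mathcal G$ gives an antisymmetric tree matrix that respects them, because $1+\sqrt2<3$. So the algorithm succeeds, and its output satisfies (4), because $3+\sqrt2<5$. Theorem 3.1 gives $h^2\le25n^2\binom n2\eta^2\le13n^4\eta^2$. ∎

## Appendix D. Proof of Theorem 3.3

Let $D$ be the set of pairs on which $\Theta$ and $\Theta'$ differ. For a RIM $Q$ on a subset of $V$, let $\beta(Q)$ be the probability that some pair of $D$ is adjacent.

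We use the following counting principle. Suppose that every ranking in an event $E$ can be turned into an at least equally probable ranking in $E'$ by moving at most one item. Then $Q(E)\le n^2Q(E')$, since each ranking arises in this way from at most $n^2$ rankings.

**(a) Restriction.** If $C$ is a cluster of $Q$ and $Q_C$ is the induced RIM, then $\beta(Q_C)\le n^2\beta(Q)$.

Indeed, let $i,j\in C$ be adjacent in the induced ranking, with $i$ first. The items between them lie outside $C$, so they interact identically with $i$ and $j$. Moving $i$ next to $j$, or $j$ next to $i$, changes the probability by reciprocal factors. One of the two factors is at least one.

**(b) Exchange.** If the matrices of two RIMs $Q,Q'$ on the same set agree outside $D$, then $\beta(Q')\le n^4\beta(Q)$.

Indeed, a ranking has at most $n-1$ adjacent pairs, so Theorem 3.1 gives $h^2(Q,Q')\le n^2(n-1)\beta(Q)$. Now use (1) and $1+n\sqrt{n-1}\le n^2$.

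Choose $i,j$ on which the signs differ. After possibly exchanging $i$ and $j$, we have $\Theta_{ij}=\theta\ge0$ and $\Theta'_{ij}=-\theta'\le0$, where $\theta$ and $\theta'$ are not both zero. Let $C=L\cup R$ be the smallest cluster of the tree of $\Theta$ containing both items, with children $L\ni i$ and $R\ni j$. Let $W=L'\cup R'$ be the smallest such cluster for $\Theta'|C$, with children $L'\ni j$ and $R'\ni i$. Partition $W$ into
$$A=L\cap L',\qquad X=L\cap R'\ni i,\qquad Y=R\cap L'\ni j,\qquad B=R\cap R'.$$
Define an antisymmetric tree matrix $H$ on $W$ as follows:

- $H=\theta$ on $(A\cup X)\times(Y\cup B)$;
- $H=\theta'$ on $A\times X$ and on $Y\times B$;
- $H=\Theta'$ within each of the four sets.

The first group of entries agrees with $\Theta$, and the others agree with $\Theta'$. So $H=\Theta'|W$ outside $D$. Apply (a), (b), (a), (b) along the sequence $\Theta,\ \Theta|C,\ \Theta'|C,\ \Theta'|W,\ H$. This gives $\beta(P_H)\le n^{12}\beta(P_\Theta)$.

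It remains to prove that $\beta(P_H)\ge n^{-2}$. All pairs of $X\times Y$ lie in $D$. Every ranking of $W$ contains some $x\in X$ and $y\in Y$ with only items of $A\cup B$ between them. Say that $a$ of these items are in $A$ and $b$ are in $B$.

- If $b=0$, move the earlier of $x,y$ next to the later. The probability does not decrease, since $H\ge0$ on $A\times(X\cup Y)$.
- If $a=0$, move the later next to the earlier, using $H\ge0$ on $(X\cup Y)\times B$.
- If $\theta=\theta'$, these two moves multiply the probability by $e^{\theta(a-b)}$ and $e^{\theta(b-a)}$. One of the factors is at least one.
- If $a,b>0$ and $\theta\ne\theta'$, then all pairs of $A\times B$ lie in $D$, and one of them is already adjacent.

The counting principle, applied with $E$ equal to the set of all rankings, completes the proof. ∎

## Appendix E. Proof of Theorem 3.4

The first $m$ samples are used in E.1, and the other $m$ in E.2 and E.3. If any step fails, the algorithm outputs the uniform distribution.

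### E.1 Recovering a coarse tree

Apply Theorem 3.2 with $\delta=1/m$, and assume that (4) holds. Put $\xi=20n^8\eta$. Let $\mathcal U$ be the union of the closed intervals of radius $\xi$ around the off-diagonal entries of $\varphi'$. These entries take at most $2n-2$ values, so each component of $\mathcal U$ has length at most $4n\xi$.

Define a map $\rho$ on angles. It is the identity outside $\mathcal U$. It sends the component containing $0$, if there is one, to $0$. It sends every other component to the entry of $\varphi'$ in it that is closest to $0$. Then $\rho$ is odd and $|\rho(x)-x|\le4n\xi$.

Let $\bar P$ be the RIM with angles $\rho(\varphi)$, and let $E$ be the event that some pair with $\rho(\varphi_{ij})\ne\rho(\varphi'_{ij})$ is adjacent. Such a pair has $|\varphi_{ij}-\varphi'_{ij}|>\xi$, so (4) gives $w_{ij}\le100\eta^2/\xi^2$. Hence $P(E)\le n^{-14}/8$. Theorem 3.1 and the assumption on $m$ give
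$$h^2(P,\bar P)\le n^3(4n\xi)^2\le n^{-14}/8.$$
By (1), $\bar P(E)\le n^{-14}/2$. Theorem 3.3 now shows that
$$\Xi:=\operatorname{sgn}\rho(\varphi')=\operatorname{sgn}\rho(\varphi).$$
The learner knows $\Xi$. It is a tree matrix on the true tree $T$, and
$$\Xi_{ij}=1\ \Rightarrow\ \Theta_{ij}>0,\qquad\quad \Xi_{ij}=0\ \Rightarrow\ |\Theta_{ij}|=O(n^9\eta).\tag{5}$$

Call an internal node of $T$ *weak* if its value in $\Xi$ is zero, and *strong* otherwise. Contract every edge between two internal nodes of the same kind, obtaining a tree $\bar T$. This tree can be computed from $\Xi$, starting at the root. A non-singleton cluster of $\bar T$ is weak exactly when the graph $\{\Xi_{ij}\ne0\}$ on it is disconnected, and its children are then the components of that graph. Otherwise its children are the components of the graph $\{\Xi_{ij}=0\}$, and $\Xi$ orders them linearly.

Consider a node $z$ of $\bar T$ with children $C_1,\dots,C_r$. Its *word* is the ranking induced on $\bigcup_aC_a$, with each item replaced by the index of its child. The words of different nodes are independent, and together they determine the ranking. The word at $z$ has law
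$$P_z\propto\exp\Big(\tfrac12\sum_{a<b}\theta_{ab}S_{ab}\Big),\qquad S_{ab}=\sum_{i\in C_a,\,j\in C_b}s_{ij},$$
where $(\theta_{ab})$ is an antisymmetric tree matrix. We estimate each $P_z$ separately.

### E.2 Strong nodes

By (5), $P_z$ is described by an ordered binary tree on $C_1,\dots,C_r$, taken in their known order, with parameters $q_u\in(0,1]$. Maximize the likelihood over all such trees with parameters in $\{1/M,2/M,\dots,1\}$, where $M=mn^4$. The class has at most $(4M)^r$ members. Propositions A.1 and A.2 give $h^2(P_z,\hat P_z)=O(r\log m/m)$ with probability at least $1-1/m$.

### E.3 Weak nodes

Let $n_a=|C_a|$ and $v=(\sqrt{n_a})_a$, and let $U$ be the uniform law on words. On antisymmetric $r\times r$ matrices, use the inner product $\langle A,B\rangle=\sum_{a<b}A_{ab}B_{ab}$, with norm $|\cdot|$. Put
$$F_{ab}=S_{ab}/\sqrt{n_an_b},\qquad X_{ab}=\sqrt{n_an_b}\,\theta_{ab}/2.$$
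Then $|F|\le n$ and $\mathbb E_UF=0$. By (5), $\kappa:=n|X|=O(n^{11}\eta)$, so $\kappa^2\le m^{-1/2}$. Since $P_z\propto e^{\langle X,F\rangle}$,
$$P_z/U=1+\langle X,F\rangle+O(\kappa^2)\in[\tfrac12,2].\tag{6}$$

Under a uniform ranking, $\mathbb E\,s_{ij}s_{ik}=1/3$ for distinct $i,j,k$, and disjoint pairs are uncorrelated. Expanding the square shows that the covariance operator $\Gamma$ of $F$ under $U$ satisfies
$$\langle A,\Gamma A\rangle=\tfrac13\big(|A|^2+\|Av\|^2\big).$$
Thus $\Gamma\succeq I/3$, and $\Gamma=I/3$ on the subspace $\mathcal K=\{A:Av=0\}$. The complement $\mathcal K^\perp$ is invariant under $\Gamma$ and has dimension at most $r$.

**A noisy estimate.** Let $Y=\Gamma^{-1}\bar F$, where $\bar F$ is the sample mean of $F$. Fix $A$ with $\langle A,\Gamma^{-1}A\rangle\le1$. The variable $\langle A,\Gamma^{-1}F\rangle$ is bounded in modulus by $\sqrt3\,n$. By (6), under $P_z$ it has second moment at most $2$ and mean $\langle A,X\rangle+O(\kappa^2)$. For $1\le t\le m/n^2$, Bernstein's inequality gives $|\langle A,Y-X\rangle|=O(\sqrt{t/m})$ with probability at least $1-2e^{-t}$.

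Apply this, up to a scaling by $\sqrt3$, to three families of matrices:

- the coordinate matrices;
- the matrices $xy^\top-yx^\top$, with $x,y$ in a $1/4$-net of the unit sphere of size at most $9^r$;
- the matrices $\Gamma^{1/2}e$, with $e$ in an orthonormal basis of $\mathcal K^\perp$.

Let $\lambda=C_1\sqrt{\log m/m}$ for a large absolute constant $C_1$. With probability at least $1-1/m$, the error $E=Y-X$ and its projection $E_\perp$ onto $\mathcal K^\perp$ satisfy
$$\max_{a,b}|E_{ab}|\le\lambda,\qquad\|E\|_{op}\le\lambda\sqrt r,\qquad\langle E_\perp,\Gamma E_\perp\rangle\le r\lambda^2.\tag{7}$$

**Denoising.** Run Algorithm 1 on the children, with $\mathcal G=(\lambda/n)\mathbb Z\cap[-1,1]$ and the lists $\{x\in\mathcal G:|\sqrt{n_an_b}\,x-Y_{ab}|\le2\lambda\}$. The matrix $(\theta_{ab}/2)$, rounded toward zero, respects these lists. By Appendix C, the algorithm returns a tree matrix $H'$. Put $X^\circ_{ab}=\sqrt{n_an_b}\,H'_{ab}$ and $\Delta=X-X^\circ$. Then $\max|\Delta_{ab}|\le3\lambda$, and Proposition A.3 gives $\|\Delta\|_*=O(\lambda r\log^4n)$.

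Obtain $\hat\Delta$ from $Y-X^\circ=\Delta+E$ by replacing each singular value $s$ with $(s-\lambda\sqrt r)_+$. This operation preserves antisymmetry. By (7), $\|\hat\Delta-\Delta\|_{op}\le2\lambda\sqrt r$. By Weyl's inequality, $\|\hat\Delta\|_*\le\|\Delta\|_*$. Hence
$$\|\hat\Delta-\Delta\|_F^2\le\|\hat\Delta-\Delta\|_{op}\,\|\hat\Delta-\Delta\|_*=O(\lambda^2r^{3/2}\log^4n).$$

Let $\hat X$ be the projection of $X^\circ+\hat\Delta$ onto $\mathcal K$, plus the projection of $Y$ onto $\mathcal K^\perp$. Then
$$\langle\hat X-X,\Gamma(\hat X-X)\rangle\le\tfrac13|\hat\Delta-\Delta|^2+r\lambda^2=O(\lambda^2r^{3/2}\log^4n).$$
In particular $|\hat X|\le1/n$, a condition that the algorithm checks. So $\hat P_z=(1+\langle\hat X,F\rangle)U$ is a probability distribution. By (6),
$$h^2(P_z,\hat P_z)\le2\,\mathbb E_U\big(P_z/U-\hat P_z/U\big)^2=O(\lambda^2r^{3/2}\log^4n+\kappa^4).$$

Finally, let $\hat P$ draw the words independently from the laws $\hat P_z$. The numbers of children sum to at most $2n$, and $\kappa^4\le1/m$. Subadditivity of $h^2$ and a union bound over the nodes prove the theorem. ∎

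## Appendix F. Proof of Theorem 3.5

There are at most $n!\,4^nM^n$ RIMs whose parameters $q_u$ are multiples of $1/M$. By Propositions A.1 and A.2, maximum likelihood over this class achieves $h^2=O(n\log(nm)/m)$ with probability at least $2/3$.

For the lower bound, fix a tree with $d=\lfloor n/2\rfloor$ pairs of sibling leaves, and set the parameters of all other nodes to zero. A sample then consists of $d$ independent bits with arbitrary biases, together with independent uniform interleavings. Learning a product distribution on $\{0,1\}^d$ to total variation distance $\varepsilon$ requires $\Omega(d/\varepsilon^2)$ samples (see [21]). ∎

## Appendix G. Proof of Theorem 3.6

Suppose that such a learner exists. We may assume that $\gamma<1/2$ and $c\ge5$. We construct a test for a planted clique of size $2k$ in a graph on $2N$ vertices, where $k=\lfloor N^{1/2-\gamma/2}\rfloor$. Set
$$K=\lfloor N/k\rfloor,\qquad n=2\big(N+(K-1)k\big),\qquad\varepsilon=n^{-c},\qquad m=\lceil2n^{3/2-\gamma}/\varepsilon^2\rceil.$$
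Then $m$ samples suffice for the learner, and $n^{10}\le m\le n^{O(1)}$. Also set
$$\mu=\frac1{\log N},\qquad H_m=\sum_{l=1}^m\frac1l,\qquad\theta=\frac{\mu\sqrt\pi}{8H_m\sqrt m},\qquad b=\frac k{N-k}.$$

**The hard models.** Divide the items into equal halves $I=I_0\cup\dots\cup I_K$ and $J=J_0\cup\dots\cup J_K$. Here $|I_0|=|J_0|=N-k$, and all other parts have size $k$. Let the $I\times J$ matrix $B$ equal $1$ on $I_g\times J_g$ for $g\ge1$, equal $b$ on $I_0\times J_0$, and vanish elsewhere. Every row and column of $B$ sums to $k$.

Let $\Theta=2\theta B$ on $I\times J$, extended antisymmetrically, with zeros within $I$ and within $J$. This is a tree matrix in which each $I_g\cup J_g$ is a cluster with children $I_g$ and $J_g$. Write $P=P_\Theta$.

### G.1 From a graph to a Gaussian matrix

Bisect the vertices at random. Suppose for now that the clique is split into sets $S$ and $S'$ of size $k$. Let $g_\nu$ denote the $\mathcal N(\nu,1)$ density, and take $\nu=\mu(1+b)$. Replace each edge across the bisection by a draw from $g_\nu$. Replace each non-edge by a draw from the density proportional to $(2g_0-g_\nu)_+$, using rejection sampling.

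The negative part of $2g_0-g_\nu$ has mass $e^{-\Omega(\log^2N)}$. So, up to total variation $o(1)$, we obtain an $N\times N$ matrix $Z^0$ equal to $\nu1_S1_{S'}^\top$ plus standard Gaussian noise.

Let $\Pi=\mathrm{Id}-\mathbf{11}^\top/N$, and let $G$ be a fresh standard Gaussian matrix. Form
$$\Pi Z^0\Pi+(G-\Pi G\Pi)+\frac{\mu k}N\mathbf{11}^\top.$$
Its noise is again standard Gaussian. Its mean is $\mu(1_S1_{S'}^\top+b\,1_{S^c}1_{S'^c}^\top)$, because the matrix in parentheses has all row and column sums equal to $k$, and $\Pi1_{S^c}=-\Pi1_S$.

Append $K-1$ further groups of $k$ rows and $k$ columns. All new entries have known means, so they can be generated directly. Then permute the rows and the columns at random. We obtain a matrix $Z$ with independent entries $Z_{ij}\sim\mathcal N(\mu B_{ij},1)$. Given $Z$ and $B$, the group that came from the clique is uniform among the $K$ groups of size $k$.

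### G.2 From a Gaussian matrix to rankings

We generate a ranking by sorting scores $x_i$ ($i\in I$) and $y_j$ ($j\in J$) in $[0,1]$ in decreasing order. The score density $p=n!\,P(\sigma(x,y))$ produces the law $P$. Define
$$\chi(x,y)=\operatorname{sgn}(x-y)-2(x-y)=\sum_{l\ge1}\frac2{\pi l}\sin\big(2\pi l(x-y)\big).$$
This function is bounded by $1$, has mean zero in each variable, and has mean square $1/3$. Its $m$-th partial sum $\chi_m$ satisfies $\|\chi-\chi_m\|_2^2\le1/m$. Since the row and column sums of $B$ equal $k$,
$$p=1+\theta\sum_{i,j}B_{ij}\chi(x_i,y_j)+\theta k\sum_i(2x_i-1)-\theta k\sum_j(2y_j-1)+O(n^4/m).\tag{8}$$

Generate $m$ score vectors, indexed by $t$, as follows.

1. Draw each $y^t_j$ with density $1-\theta k(2y-1)$. Draw $l_t\in\{1,\dots,m\}$ with probabilities $1/(lH_m)$, and draw $\alpha_t$ uniformly from $[0,2\pi)$. All these draws are independent. Put $C_{tj}=\cos(2\pi l_ty_j^t+\alpha_t)$, and abort if $\|C\|_{op}^2>2m$.
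2. For each row $Z_i$, let $\zeta_i\in\mathbb R^m$ be $CZ_i/\sqrt{2m}$ plus independent $\mathcal N(0,\mathrm{Id}-CC^\top/(2m))$ noise.
3. Draw $x_i^t$ with density $1+\frac12\operatorname{sgn}(\zeta_{it})\sin(2\pi l_tx+\alpha_t)+\theta k(2x-1)$.

The diagonal entries of $C^\top C$ are at most $m$. Each off-diagonal entry is a sum of $m$ independent terms bounded by $1$, with means of modulus at most $\theta^2k^2$. Its second moment is therefore at most $2m$. Markov's inequality, applied to the squared Frobenius norm of the off-diagonal part, bounds the probability of aborting by $2n^2/m=o(1)$.

Given the draws of Step 1, the vectors $\zeta_i$ are independent with laws $\mathcal N(\mu CB_i/\sqrt{2m},\mathrm{Id})$. Consider the ideal experiment that never aborts and draws the $\zeta_i$ directly from these laws. It is within $o(1)$ of the actual experiment in total variation, and its $m$ score vectors are independent and identically distributed. Call their density $\tilde p$.

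Conditionally on Step 1,
$$\mathbb E\operatorname{sgn}(\zeta_{it})=\frac\mu{\sqrt{\pi m}}\sum_jB_{ij}C_{tj}+O(n^2/m).$$
Given $l_t$ and $\alpha_t$, the density of the scores is thus a product of $n$ factors of the form $1+O(n/\sqrt m)$. Expand this product to first order, and use
$$\mathbb E_{l,\alpha}\big[\sin(2\pi lx+\alpha)\cos(2\pi ly+\alpha)\big]=\frac\pi{4H_m}\chi_m(x,y).$$
By the choice of $\theta$, the density $\tilde p$ has the expansion (8) with $\chi_m$ in place of $\chi$. Therefore $\|\tilde p-p\|_2=O(n^4/m)$. Since $p\ge1/2$, the squared Hellinger distance between the $m$-fold products is $O(n^8/m)=o(1)$. The generated rankings are thus within $o(1)$ of $m$ independent samples from $P$.

### G.3 From the hypothesis to the clique

Run the learner on these rankings, enforcing its time bounds. With probability at least $2/3-o(1)$, it returns $\hat P$ with $d_{TV}(P,\hat P)\le\varepsilon$. Let $\hat p=\min\{2,n!\,\hat P(\sigma(x,y))\}$ and $f=\hat p-p$. Since $p\le2$, we have $\|f\|_1\le2\varepsilon$ and $\|f\|_\infty\le2$. Here and below, norms and expectations refer to uniform scores.

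Write $\chi_{ij}=\chi(x_i,y_j)$, and let $A$ be any matrix with $\|A\|_F=1$. Symmetrize first over $i$ and then over $j$, using independent signs $e_i,e'_j$. For $q\ge2$ this gives
$$\Big\|\sum A_{ij}\chi_{ij}\Big\|_q\le4\Big\|\sum e_ie'_jA_{ij}\chi_{ij}\Big\|_q\le4q.$$
The last step uses $\|g\|_q\le(q-1)\|g\|_2$ for polynomials $g$ of degree two in independent signs [22]. Take $q=\log(1/\varepsilon)$. Then $\|f\|_{q/(q-1)}\le2e\varepsilon$, and Hölder's inequality yields
$$\big\|(\mathbb Ef\chi_{ij})_{ij}\big\|_F\le8e\,\varepsilon\log(1/\varepsilon).$$

The functions $\chi_{ij}$ are orthogonal to one another and to all functions of a single score. So (8) gives $\mathbb E\,p\chi_{ij}=\theta B_{ij}/3+O(n^4/m)$. Using polynomially many evaluations of $\hat P$, compute Monte Carlo estimates $\hat B_{ij}$ of $3\,\mathbb E[\hat p\chi_{ij}]/\theta$ that are all accurate to $1/n$ with probability $1-o(1)$. Then
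$$\|\hat B-B\|_F^2=O(n^{3/2-\gamma}\log^6n)=o(Kk^2),$$
because $Kk^2=\Theta(n^{3/2-\gamma/2})$.

Call an entry *wrong* if $|\hat B_{ij}-B_{ij}|\ge1/2$. There are $o(Kk^2)$ wrong entries. The matrix $\hat B$ was computed from $Z$ and fresh randomness, so the group of the clique is still uniform among the $K$ groups. With conditional probability $1-o(1)$, its rows contain at most $k^2/20$ wrong entries. One of these rows, say $i$, then has at most $k/20$. The set $S'_i$ of original columns with $\hat B_{ij}>1/2$ differs from $S'$ in at most $k/20$ elements.

The test accepts if, for some row $i$, the set $S'_i$ has size at least $k/2$ and at least $k$ vertices on the other side are each adjacent to at least $90\%$ of it. In the situation just described, the vertices of $S$ meet this condition.

Repeat the procedure for $N$ independent bisections, and accept if any run accepts. An even split of the clique is the most likely of $2k+1$ outcomes, so one occurs with probability $1-o(1)$. Applying the analysis to the first such run shows that planted graphs are accepted with probability at least $2/3-o(1)$.

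In $G(2N,1/2)$, acceptance requires disjoint sets of sizes $k$ and $t\ge k/2$ with edge density at least $0.9$ between them. By Hoeffding's inequality, this has probability at most
$$\sum_{t\ge k/2}(2N)^{k+t}e^{-0.32kt}=o(1).$$
The test runs in polynomial time, which contradicts the planted clique conjecture. ∎

## Appendix H. Complexity Analysis

Algorithm 1 makes $n-1$ splits, and each split needs at most $|\mathcal G|$ computations of strong components. Its running time is $O(n^3|\mathcal G|)$. The proper learner of Theorem 3.2 therefore takes time $O(mn+n^3\sqrt m)$.

In E.2, the log-likelihood is a sum over the nodes of the candidate tree. Each term depends only on an interval of children, a split point and a value of $q$, and its normalizing constant is a Gaussian binomial coefficient. The interval dynamic program of [4] finds the maximum by examining $O(r^3M)$ such terms. Step E.3 uses one call to Algorithm 1 and linear algebra in dimension $O(r^2)$.

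The output $\hat P$ is evaluated as a product over the nodes of $\bar T$. At a strong node, each interleaving is sampled letter by letter from ratios of Gaussian binomial coefficients. At a weak node, the word is sampled by rejection from $U$, with acceptance probability $(1+\langle\hat X,F\rangle)/2$.
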